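# Excluded Subhypergraphs and the $l$-Barrier for the Hitting Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hitting set problem in $l$-uniform hypergraphs has a simple $l$-approximation. We ask for which $F$ this ratio can be lowered by a constant on hypergraphs with no induced copy of $F$. For every $l\ge3$ we settle the question for the Sherali–Adams hierarchy of linear programs. Some fixed level has integrality gap bounded away from $l$ if and only if $F$ is a matching, or $l=3$ and $F$ is a star forest. In these cases a randomised polynomial-time algorithm attains a ratio below $l$, with vertex weights and without any degree bound. For composite $l$, the same classification holds for all polynomial-time algorithms, assuming the unique games conjecture and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. For prime $l$ we prove the full classification for the hierarchy only. If finitely many subhypergraphs are excluded, not necessarily as induced ones, the barrier can be broken exactly when one of them is a forest. This holds for the hierarchy and, under the same assumptions, for all polynomial-time algorithms.

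**Keywords:** Approximation algorithms, hitting set, vertex cover, induced subhypergraphs, Sherali–Adams hierarchy, probabilistic methods.

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph whose edges all have size $l$. In the hitting set problem we look for a smallest, or lightest, set of vertices that meets every edge. Rounding the linear programming relaxation gives the approximation ratio $l$.

For fixed $l$, Khot and Regev [15] showed that no smaller constant is possible under the unique games conjecture (UGC). Karthik C. S. and Minzer [14] removed this assumption for $l\ge4$. By a reduction of Guruswami and Sandeep [11], hardness persists when any two edges share at most one vertex.

On the algorithmic side, the $l$-barrier has been broken for particular classes. Bounded degree was treated by Krivelevich [17], Halperin [12], Okun [20], and El Ouali, Fohlin and Srivastav [7]. There are also results for dense hypergraphs [5], and for hypergraphs formed by the copies of a fixed pattern in a graph or hypergraph [4,11]. At the end of [7] it is proposed to look for improvements under bounded VC-dimension, uncrowdedness, or excluded subgraphs. This raises the question of exactly which excluded configurations help.

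For graphs, the induced version of this question is tied to the Gyárfás–Sumner conjecture [2,19,22], which would make every forest a helpful exclusion. We treat $l\ge3$, where the answer is quite different.

**Our Results.** Consider the $l$-uniform hypergraphs with no induced copy of a fixed $l$-uniform hypergraph $F$. We prove that a fixed level of the Sherali–Adams hierarchy breaks the barrier on this class if and only if

- $l=3$ and $F$ is a star forest, or
- $l\ge4$ and $F$ is a matching.

The positive direction is algorithmic. Its main step is a structure theorem for 3-uniform hypergraphs (Theorem 3), which needs no degree bound. The main step in the negative direction is a family of integrality gap instances, for every $l\ge4$, in which any two edges meeting in exactly one vertex span a third edge.

For composite $l$, the negative direction extends to all polynomial-time algorithms under UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. For prime $l$ we obtain this extension only when $F$ contains a cycle.

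We also record the much easier classification for finitely many excluded subhypergraphs that need not be induced: one of them must be a forest. Its proof shows that neither uncrowdedness nor VC-dimension two breaks the barrier, for the hierarchy or, under the same assumptions, in polynomial time.

Section 2 contains definitions and tools. Section 3 describes the algorithm, and Section 4 analyses it. Section 5 proves the lower bounds and the classification. Section 6 states what remains open.

## 2 Preliminaries and Definitions

**Hypergraph Notions.** We write $n=|V|$. The induced subhypergraph $\mathcal H[U]$ consists of $U$ and all edges contained in $U$. We call $\mathcal H$ *$F$-free* if no induced subhypergraph is isomorphic to $F$. A vertex set is *independent* if it contains no edge. Two distinct vertices are *adjacent* if some edge contains both. Distances and neighbourhoods $N(v)$ refer to this adjacency.

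A *cycle* of length $j\ge2$ consists of distinct vertices $v_i$ and distinct edges $E_i$, $i\in\mathbb Z_j$, with $v_i,v_{i+1}\in E_i$. The *girth* is the least length of a cycle. A *forest* has no cycle. A hypergraph is *linear* if its girth exceeds two, and *uncrowded* if its girth exceeds four. A linear hypergraph has VC-dimension at most two.

A *matching* is a hypergraph of maximum degree at most one. The *star* $S_k$ has $k$ edges which share one vertex and are otherwise disjoint. A *star forest* is a disjoint union of stars and isolated vertices.

For $l=3$ we abbreviate $\{x,y,z\}$ to $xyz$. The *link* of $v$ is then the graph on $N(v)$ whose edges are the pairs $xy$ with $vxy\in\mathcal E$.

**Relaxations.** Let $w\ge0$ be vertex weights. The basic LP minimises $\sum_v w(v)x_v$ subject to $x\ge0$ and $\sum_{v\in E}x_v\ge1$ for all $E\in\mathcal E$.

Let $K\ge l$. A *level-$K$ solution* assigns to every $U\subseteq V$ with $|U|\le K$ a probability distribution on the hitting sets $C$ of $\mathcal H[U]$. These distributions must be consistent under restriction. Let $\mathrm{SA}_K$ be the minimum of $\sum_v w(v)\Pr(v\in C)$ over such solutions. Up to a shift of the level by at most $l$, this is the hierarchy of Sherali and Adams [23]. Clearly $\mathrm{SA}_K$ is at most the optimum $\mathrm{Opt}$.

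The hierarchy *breaks the barrier* on a class if there are $K$ and $\epsilon>0$ with $\mathrm{Opt}\le(l-\epsilon)\mathrm{SA}_K$ throughout the class. Our upper bounds allow weights, and our lower bounds use unit weights.

**Known Tools.** We use the following hardness result. The weights in its original form are removed by duplicating vertices.

**Theorem 1 ([15]).** *Assume UGC, and let $l\ge2$ and $\delta>0$. It is $\mathcal{NP}$-hard to distinguish $l$-uniform hypergraphs with a hitting set of size at most $(1/l+\delta)n$ from those whose independent sets all have size at most $\delta n$.*

The next lemma is the usual deletion argument (see [8]).

**Lemma 1.** *For $l\ge2$ and $\delta>0$ there is $d$ such that, for every $g$, some $l$-uniform hypergraph has maximum degree at most $d$, girth greater than $g$, and no independent set of size greater than $\delta n$.*

*Proof.* Choose $cN$ random edges on $N$ vertices, where $c=c(l,\delta)$ is large. With high probability, no independent set has $\delta N/2$ vertices and only $o(N)$ cycles have length at most $g$. Delete a vertex from each such cycle. Also delete the at most $N/4$ vertices of degree greater than $4lc$. At least $N/2$ vertices remain. □

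## 3 The Randomised Algorithm

A vertex set is *exact* for a set $\mathcal S$ of edges if it meets each of them in exactly one vertex. We call $\mathcal H$ *$m$-exact* if, whenever $|\mathcal S|\le m$ and $v\in\bigcup\mathcal S$, some exact set for $\mathcal S$ contains $v$. This property passes to induced subhypergraphs.

To *take* a vertex means to add it to $C$ and delete it together with its edges. The constants $m$ and $c>0$ below depend on the class of hypergraphs.

**Algorithm 1. HS**

**Input:** An $l$-uniform hypergraph $\mathcal H$ with weights $w$.
**Output:** A hitting set $C$, initially empty.

1. (Local ratio) Take all vertices of weight zero. While some pair $(\mathcal S,v)$ violates $m$-exactness, do the following. Put $\omega=\sum_{E\in\mathcal S}\mathbf 1_E-\mathbf 1_{\{v\}}$. Subtract from $w$ the largest multiple of $\omega$ that keeps $w$ non-negative. Take the vertices of weight zero.
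2. (Rounding) Discard isolated vertices and solve the basic LP. If some $x_v\ge1/(l-1)$, take $v$ and repeat this step.
3. (Independent set) Let $V'$ be the set of remaining vertices. Find an independent set $I\subseteq V'$ with $w(I)\ge c\,w(V')$, as described in Section 4.
4. Take the vertices of $V'\setminus I$ and return $C$.

This outline follows the established combination of local ratio, LP rounding and colouring [1,13,17]. The new work lies in Step 3.

**Lemma 2.** *If Step 3 succeeds, then $C$ has weight at most $\max\{l-1/m,\ l(1-c)\}\cdot\mathrm{SA}_{lm}$.*

*Proof.* Let $\bar x$ be the vector of marginals of an optimal level-$lm$ solution. Consider a vector $\omega$ from Step 1. Every set $X$ meeting all edges of $\mathcal S$ satisfies
$$\omega(X)=\sum_{E\in\mathcal S}|E\cap X|-|\{v\}\cap X|\ge|\mathcal S|,$$
because $X$ is not exact if it contains $v$. Hence $\omega\cdot\bar x\ge|\mathcal S|$, and
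$$\omega(C)\le l|\mathcal S|-1\le(l-1/m)\,\omega\cdot\bar x.$$

Let $w'$ be the weights left after Step 1. The LP value at this point is at most $w'\cdot\bar x$. Taking $v$ in Step 2 lowers the LP value by at least $w'(v)/(l-1)$.

When Step 2 ends, all variables are smaller than $1/(l-1)$, so the edge constraints force all of them to be positive. As in [7, Lemma 3(iii)], complementary slackness then shows that the LP value is $w'(V')/l$. Thus
$$w'(C)\le\max\{l-1,\ l(1-c)\}\,w'\cdot\bar x.$$
The original weight vector is $w'$ plus a non-negative combination of the vectors $\omega$, and the lemma follows. □

## 4 Analysis of the Algorithm HS

The main result of this section is the following.

**Theorem 2.** *Let $l\ge3$, and consider one of these classes of $l$-uniform hypergraphs:*

- *(a) those containing no copy, induced or not, of a fixed forest;*
- *(b) the $F$-free hypergraphs, where $F$ is a fixed matching;*
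- *(c) for $l=3$, the $F$-free hypergraphs, where $F$ is a fixed star forest.*

*There are $K$ and $\epsilon>0$ such that, on this class, HS returns a hitting set of weight at most $(l-\epsilon)\mathrm{SA}_K$ in expected polynomial time.*

The three classes are closed under deleting vertices. By Lemma 2, it suffices to find an independent set carrying a constant fraction of the weight in every $m$-exact member, for a constant $m$ of our choice.

### 4.1 Forests and Matchings

*Proof of Theorem 2(a).* These hypergraphs are known to have bounded chromatic number [18]. We include an algorithmic argument. Let the forest have $f$ vertices. For each $v$, choose a maximal family of disjoint sets $E\setminus\{v\}$ with $v\in E\in\mathcal E$. If all these families had at least $f$ members, we could embed the forest greedily, one edge at a time.

So for some $v$, a set $Z(v)\not\ni v$ of fewer than $fl$ vertices meets all edges through $v$. Delete $v$ and repeat. Then colour the vertices in reverse order with $fl$ colours, giving $v$ a colour that does not occur in $Z(v)$. All colour classes are independent, and we use the heaviest. □

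**Lemma 3.** *If $\mathcal H$ is $(l+1)$-exact, then every neighbourhood $N(v)$ is independent.*

*Proof.* Suppose an edge $E$ lies in $N(v)$. For each $u\in E$ choose an edge through $u$ and $v$. A set that contains $v$ and is exact for these edges misses $E$, a contradiction. □

*Proof of Theorem 2(b).* For some $k$, the hypergraph has no induced matching of $k$ edges. Choose an edge, delete the neighbourhoods of its vertices, and repeat. The chosen edges form an induced matching, so after fewer than $k$ steps the remainder is independent. By Lemma 3, we have covered $V$ by at most $kl$ independent sets. □

### 4.2 Stars in 3-Uniform Hypergraphs

Call a 3-uniform hypergraph *$b$-narrow* if there are no vertices $a,p_1,\dots,p_b,y_1,\dots,y_b$ with
$$ap_iy_j\in\mathcal E\iff i=j.$$
A system of *lists* $L(v)\subseteq V$ has *radius* $r$ if every member of $L(v)$ is within distance $r$ of $v$. The following theorem is proved in Section 4.3.

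**Theorem 3.** *For all $b$ and $\delta>0$ there is $s$ with the following property. Given a $b$-narrow hypergraph and a positive probability measure $\mu$ on its vertices, one can find in expected polynomial time*

- *a set $U$ with $\mu(U)\ge1-\delta$, and*
- *lists $L(v)$, $v\in U$, of size at most $s$ and radius $5b$,*

*such that any two adjacent vertices of $U$ have intersecting lists.*

*Proof of Theorem 2(c).* For some $k$, the star forest $F$ is an induced subhypergraph of $k$ disjoint copies of $S_k$. Repeatedly find an induced $S_k$ and delete the neighbourhoods of its vertices. This stops after fewer than $k$ steps. If half of the weight has been deleted, one of at most $k(2k+1)$ neighbourhoods is the required independent set. We may therefore assume that $\mathcal H$ is $S_k$-free.

By Lemma 3, no link has an induced matching of $k$ edges. Hence each link has fewer than $k$ components, each of diameter at most $3k-3$. Links also have no triangles, since no exact set for $vxy,vxz,vyz$ contains $x$.

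It follows that $\mathcal H$ is $b$-narrow for some $b=b(k)$. Otherwise, two applications of Ramsey's theorem give $k$ indices for which both the $p_i$ and the $y_i$ are independent in the link of $a$. Their edges $p_iy_i$ form an induced matching.

Put $r=5b$ and $m=6kr+2$. Split every vertex into one copy for each component of its link. An edge $vxy$ uses the copy of $v$ belonging to the component that contains $xy$. Call the resulting hypergraph $\hat{\mathcal H}$.

All edges through a given pair of vertices use the same two copies. Thus the link of a copy is isomorphic to the corresponding component. In particular, $\hat{\mathcal H}$ is $b$-narrow and has connected links.

**Claim 1.** *Every ball of radius $r$ in $\hat{\mathcal H}$ can be 3-coloured in polynomial time so that adjacent vertices get different colours and copies of the same vertex get the same colour.*

*Proof of Claim 1.* A *tight walk* is a sequence of edges in which consecutive edges share two vertices. By the diameter bound on links, two intersecting edges are joined by a tight walk of at most $3k$ steps.

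Fix an edge $E_0$ through the centre of the ball and give its vertices three different colours. Each vertex $v$ of the ball lies in an edge reached from $E_0$ by a tight walk of at most $3kr$ steps. Fix one such walk for $v$. Along it, give each entering vertex the colour of the vertex that leaves. This defines the colour of $v$.

An exact set for this walk contains $v$ if and only if it contains the vertex of $E_0$ with the same colour. Exact sets in $\mathcal H$ lift to $\hat{\mathcal H}$ by taking all copies. So for any $u,v$ in the ball, some lifted set contains $u$ and is exact for both walks and for any one further edge.

If $u,v$ are adjacent, let the further edge contain both. The set then omits $v$, so the colours differ. If $u,v$ are copies of one vertex, the set contains both, so the colours agree. This proves Claim 1.

Apply Theorem 3 to $\hat{\mathcal H}$ with $\delta=1/(2k)$, giving each copy of $v$ measure proportional to $w(v)$. The vertices all of whose copies lie in $U$ carry at least half of the weight.

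For every vertex $y$ of $\hat{\mathcal H}$, colour the ball around $y$ by Claim 1 and independently pick one of its three colours at random. Put $v$ into $I$ if every copy $\hat v$ lies in $U$ and has the picked colour in the ball of every $y\in L(\hat v)$.

The conditions on different copies never conflict. So a vertex with all copies in $U$ belongs to $I$ with probability at least $3^{-ks}$. Adjacent copies in $U$ share a list member $y$ and have different colours in its ball, so $I$ is independent. The method of conditional expectations gives $w(I)\ge\frac12 3^{-ks}w(V)$. □

### 4.3 Construction of the Lists

Throughout this subsection $\mathcal H$ is $b$-narrow. For each $x$, fix a minimal set $Y(x)\subseteq N(x)$ such that every $p\in N(x)$ has some $z\in Y(x)$ with $pxz\in\mathcal E$. Denote one such $z$ by $z(p,x)$. By minimality and narrowness, $|Y(x)|<b$.

We enlarge the lists in $b$ rounds. If too many adjacent pairs kept disjoint lists, we would find a vertex $p$ and one neighbour $x_j$ from each round for which the edges $px_jz(p,x_j)$ violate narrowness.

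Say that a set $A$ *represents $p$ at $a$* if, for every $y$ with $apy\in\mathcal E$, some $q\in A$ satisfies $aqy\in\mathcal E$. We begin with a form of the sampling argument of Gärtner and Welzl [10].

**Lemma 4.** *Let $a\in V$, let $\nu$ be a measure on a finite set $X$, and let $\phi:X\to V$. Put each $x\in X$ into $X'$ independently with probability $\pi_x=\min\{1,M\nu(x)\}$. The elements $x$ for which $\phi(X')$ does not represent $\phi(x)$ at $a$ have expected measure at most $b/M$.*

*Proof.* Let $B_x$ be the event that $\phi(X'\setminus\{x\})$ does not represent $\phi(x)$ at $a$. By narrowness, $B_x$ holds for fewer than $b$ elements of $X'$. Since $B_x$ is independent of the event $x\in X'$, we have $\sum_x\pi_x\Pr(B_x)\le b$. The expected measure in question is $\sum_x\nu(x)(1-\pi_x)\Pr(B_x)$, and $\nu(x)(1-\pi_x)\le\pi_x/M$. □

Given $W:V^2\to\mathbb R_{\ge0}$, the *mass* of a set of ordered pairs $(p,x)$ is the sum of $\mu(p)\mu(x)W(p,x)$ over the set.

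**Lemma 5.** *Let $L(v)$, $v\in U$, be lists of size at most $s$ and radius $r\ge1$. Put*
$$N'(v)=\{u\in N(v)\cap U: L(u)\cap L(v)=\emptyset\}.$$
*Let $t:U\to(0,\infty]$, and let $W$ be supported on adjacent pairs in $U$. Suppose that $W(p,x)\le\min\{t(p),t(x)\}$ and that, for all $v\in U$,*
$$\sum_{u\in N'(v)}\mu(u)\min\{t(u),t(v)\}\le Q,\qquad \sum_u\mu(u)\bigl(W(u,v)+W(v,u)\bigr)\le Q.\tag{1}$$
*For fixed $\eta>0$, one can find in expected polynomial time*

- *a set $U'\subseteq U$ with $\mu(U\setminus U')\le\eta$,*
- *lists $L'(v)\supseteq L(v)$, $v\in U'$, of radius $r+5$ and size bounded in terms of $b,s,Q,\eta$, and*
- *a set of exceptional pairs of mass at most $\eta$,*

*with the following property. Let $p,x'\in U'$ be adjacent, with $t(p)\le t(x')$ and $L'(p)\cap L'(x')=\emptyset$. If $W(p,x)>0$ and $(p,x)$ is not exceptional, then*
$$p\,x\,z(p,x')\notin\mathcal E\quad\text{and}\quad p\,x'\,z(p,x)\notin\mathcal E.\tag{2}$$

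*Proof.* Put $M=3(b^2+2b)/\eta$. We use shared random priorities, as in min-wise sampling [3]. For all $v\in U$, choose $\xi(v)$ and $\zeta(v)$ independently and uniformly from $(0,1/\mu(v))$. Define
$$A(x)=\{q:\zeta(q)\le MW(q,x)\}.$$
A pair $(p,x)$ with $W(p,x)>0$ is *regular* if $A(x)$ represents $p$ at every vertex of $\{x\}\cup Y(x)$. By Lemma 4, the pairs that are not regular have expected mass at most $b^2/M$. Next define
$$X(p)=\{x:(p,x)\text{ is regular and }\xi(x)\le MW(p,x)\}.$$
Call $(p,x)$ *exceptional* unless all of the following hold:

- $(p,x)$ is regular;
- $X(p)$ represents $x$ at $p$;
- $\{z(p,x^*):x^*\in X(p)\}$ represents $z(p,x)$ at $p$.

Conditioning on $\zeta$ and applying Lemma 4 twice more, we see that the expected exceptional mass is at most $(b^2+2b)/M=\eta/3$.

For $v,p\in U$ put
$$\begin{aligned}
D(v)&=\{v\}\cup L(v)\cup\{u\in N'(v):t(u)\le t(v),\ \min\{\xi(u),\zeta(u)\}\le Mt(u)\},\\
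D'(v)&=\{x:\xi(x)\le Mt(v),\text{ and some }q\in A(x)\cap N'(v)\text{ has }t(q)>t(v)\},\\
\Lambda(p)&=D(p)\cup D'(p)\cup\bigcup_{x\in X(p)}\Bigl(D(x)\cup\bigcup_{q\in A(x)}D(q)\Bigr).
\end{aligned}$$
By (1), $\mathbb E|D(v)|\le1+s+2MQ$ and
$$\mathbb E|D'(v)|\le\sum_{\substack{q\in N'(v)\\t(q)>t(v)}}\sum_x Mt(v)\mu(x)\cdot MW(q,x)\mu(q)\le M^2Q^2.$$

To bound the last union in $\Lambda(p)$, drop the regularity requirement from $X(p)$. The expected number of vertices $x$ is then at most $MQ$, and that of pairs $(x,q)$ is at most $M^2Q^2$. Conditioning on $\xi(x)$ does not affect $D(x)$. Conditioning on $\xi(x)$ and $\zeta(q)$ raises the expected size of $D(q)$ by at most one. Hence
$$\mathbb E|\Lambda(p)|\le B:=(1+MQ+M^2Q^2)(2+s+2MQ)+M^2Q^2.$$

By Markov's inequality, with probability at least $1/3$ the exceptional mass is at most $\eta$ and $\sum_p\mu(p)|\Lambda(p)|\le3B$. Repeat the experiment until this happens, and put
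$$U'=\{p\in U:|\Lambda(p)|\le3B/\eta\}.$$
For any $y\in V$, let $P(y)$ be the set of those $p\in U'$ for which $yxq\in\mathcal E$ for some $x\in X(p)$ and $q\in A(x)$.

**Claim 2.** *No $b$ members of $P(y)$ have pairwise disjoint sets $\Lambda(p)$.*

*Proof of Claim 2.* Call $u$ *sampled* if $\min\{\xi(u),\zeta(u)\}\le Mt(u)$. All members of the sets $X(p)$ and $A(x)$ are sampled. If two sampled vertices $u,u'$ are adjacent and $t(u)\le t(u')$, then either their lists intersect or $u\in D(u')$. In both cases $D(u)\cap D(u')\ne\emptyset$.

Suppose $p_1,\dots,p_b\in P(y)$ have disjoint sets $\Lambda(p_i)$, with witnessing edges $yx_iq_i$. Then $x_i$ and $q_j$ are non-adjacent for $i\ne j$. This contradicts narrowness and proves Claim 2.

Let $\Lambda^*(y)$ be the union of a maximal disjoint family of sets $\Lambda(p)$ with $p\in P(y)$. It meets $\Lambda(p)$ for every $p\in P(y)$. Define
$$L'(v)=\Lambda(v)\cup\bigcup_{y\in Y(v)}\Lambda^*(y).$$
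These lists have size at most $3(1+b^2)B/\eta$. The sets $\Lambda(p)$ have radius $r+2$, and $P(y)$ lies within distance two of $y$. So $L'$ has radius $r+5$.

It remains to prove (2). First suppose $pxy\in\mathcal E$, where $y=z(p,x')\in Y(x')$. Since $(p,x)$ is not exceptional, $px^*y\in\mathcal E$ for some $x^*\in X(p)$. Since $(p,x^*)$ is regular, $qx^*y\in\mathcal E$ for some $q\in A(x^*)$. Thus $p\in P(y)$, and $\Lambda^*(y)\subseteq L'(x')$ meets $\Lambda(p)\subseteq L'(p)$. This is a contradiction.

Now suppose $px'z(p,x)\in\mathcal E$. Then $px'z^*\in\mathcal E$, where $z^*=z(p,x^*)$ for some $x^*\in X(p)$. As $z^*\in Y(x^*)$, regularity gives $q\in A(x^*)$ with $qx'z^*\in\mathcal E$. In particular, $q$ is adjacent to $x'$. There are three possibilities.

- If $q\notin N'(x')$, then $L(q)$ meets $L(x')$.
- If $q\in N'(x')$ and $t(q)\le t(x')$, then $q\in D(x')$, because $q$ is sampled.
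- If $q\in N'(x')$ and $t(q)>t(x')$, then $x^*\in D'(x')$, because $\xi(x^*)\le Mt(p)\le Mt(x')$.

Since $L(q)\cup\{q,x^*\}\subseteq\Lambda(p)$, each possibility contradicts $L'(p)\cap L'(x')=\emptyset$. □

*Proof of Theorem 3.* Assume $\delta<1$. Put $\epsilon=\delta/(5b^2)$, $Q_0=1$ and $Q_j=2Q_{j-1}^2/\epsilon$. Start with $U_1=V$, empty lists $L_1$, and $t_0=0$. For $j=1,\dots,b$, round $j$ has four steps.

1. Let $G_j$ be the graph of adjacent pairs in $U_j$ whose lists $L_j$ are disjoint. Orient each edge towards the larger value of $t_{j-1}$, breaking ties arbitrarily.
2. Raise the numbers $t_j(v)$ from zero at a common speed. The *load* of $v$ is the sum of $\mu(u)\min\{t_j(u),t_j(v)\}$ over its neighbours $u$ in $G_j$. Its *out-load* is the same sum over out-neighbours. Freeze $t_j(v)$ as soon as the out-load reaches $Q_{j-1}$ or the load reaches $Q_j$. Call a frozen vertex *saturated* in the first case and *overloaded* otherwise. Vertices that never freeze get $t_j(v)=\infty$.
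3. Put $W_j(p,x)=\min\{t_j(p),t_j(x)\}$ on the arcs $p\to x$, and zero elsewhere. In every $W_i$ with $i<j$, erase (set to zero) the entries involving an overloaded vertex.
4. If $j<b$, apply Lemma 5 with $t=t_j$, $W=\max_{i\le j}W_i$, $Q=bQ_j$ and $\eta=\epsilon/Q_j$. This gives $U_{j+1}$ and $L_{j+1}$. In all $W_i$, erase the exceptional entries and those involving $U_j\setminus U_{j+1}$.

Step 2 has at most $n$ freezing events. Their times solve a triangular linear system, so the step takes polynomial time. The load and out-load of a frozen vertex no longer change. The average load is twice the average out-load, so the overloaded vertices have measure at most
$$2Q_{j-1}/Q_j=\epsilon/Q_{j-1}.\tag{3}$$

Next we show that, for $j\ge2$,
$$t_j(v)\ge t_{j-1}(v)\quad\text{if $v$ is not overloaded in round }j.\tag{4}$$
We may assume that $v$ is saturated. Let $O$ be its set of out-neighbours. Since $G_j\subseteq G_{j-1}$, the choice of orientation and the load bound of round $j-1$ give $t_{j-1}(v)\mu(O)\le Q_{j-1}$. Saturation gives $Q_{j-1}\le t_j(v)\mu(O)$, and (4) follows. Consequently all remaining entries satisfy $W_i(p,x)\le\min\{t_j(p),t_j(x)\}$ in Step 4, and Lemma 5 is applicable.

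Let $U=\{v\in U_b:t_b(v)=\infty\}$ and $L=L_b$. No edge of $G_b$ lies in $U$, so adjacent vertices of $U$ have intersecting lists. The lists have bounded size and radius $5b$. It remains to estimate $\mu(V\setminus U)$.

The vertices removed in Step 4, or overloaded in some round, have total measure at most $2b\epsilon$. Let $p\notin U$ be any other vertex. By (4), it is saturated in every round. Thus the row of $p$ in each $W_j$ initially has mass at least $\mu(p)$.

Suppose that each of these $b$ rows retains a positive entry $W_j(p,x_j)$ at the end. For $i<j$, apply (2) from round $j-1$ with $x=x_i$ and $x'=x_j$. We obtain, for all $i$ and $j$,
$$p\,x_i\,z(p,x_j)\in\mathcal E\iff i=j,$$
contrary to narrowness. So one of the rows of $p$ is erased completely.

The entries of $W_i$ involving a vertex set of measure $\gamma$ have mass at most $Q_i\gamma$. By (3) and the choice of $\eta$, each $W_i$ loses mass at most $3\epsilon$ per round. The vertices $p$ just considered therefore have measure at most $3b^2\epsilon$. Altogether $\mu(V\setminus U)\le5b^2\epsilon=\delta$. □

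*Remark 1.* The savings in [7,12,17,20] tend to zero as the degree and the number of vertices grow. The saving in Theorem 2 depends only on the excluded hypergraph. In case (c) it is very small, and we have not tried to optimise it.

## 5 Lower Bounds

A class of $l$-uniform hypergraphs has *full gap* if, for all $K$ and $\delta>0$, it has a member with
$$\mathrm{SA}_K\le(1/l+\delta)n\quad\text{and}\quad\mathrm{Opt}\ge(1-\delta)n.$$
The hierarchy does not break the barrier on such a class. We call a class *hard* if, assuming UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$, it has no randomised polynomial-time $(l-\epsilon)$-approximation for any $\epsilon>0$.

### 5.1 Locally Colourable Hypergraphs

Let $\mathcal G$ be a hypergraph from Lemma 1. The girth parameter $g$ will always be chosen last. For each edge $E$ and each $v\in E$, fix a *frame*, that is, a bijection $\phi_{v,E}:\{0,\dots,l-1\}\to E$ with $\phi_{v,E}(0)=v$.

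A *frame colouring* of a subhypergraph gives each vertex $v$ an ordering $c_v(0),\dots,c_v(l-1)$ of $l$ colours. On each edge $E$ of the subhypergraph we require
$$c_v(i)=c_{\phi_{v,E}(i)}(0)\qquad(v\in E,\ 0\le i<l).$$
The *colour* of $v$ is $c_v(0)$. On a connected forest, every ordering at one vertex extends to a unique frame colouring.

Balls of bounded radius in $\mathcal G$ contain no cycle when $g$ is large. So the orderings on a vertex set of bounded diameter are well defined up to a common permutation of the colours. Such a set is *rainbow* if its vertices have different colours. The edges of $\mathcal G$ are rainbow.

The next proof uses the method of local distributions on forests [6,9]. Small inconsistencies are absorbed by mixing with a fixed distribution, as in [21].

**Lemma 6.** *Fix $l,d,R,K$ and $\delta>0$, and let $g$ be sufficiently large. Let $\mathcal H$ be an $l$-uniform hypergraph on the vertices of $\mathcal G$ whose edges are rainbow and have diameter at most $R$ in $\mathcal G$. Then $\mathrm{SA}_K(\mathcal H)\le(1/l+\delta)n$.*

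*Proof.* Choose $\epsilon>0$ small and then $\rho\ge R$ large. For $|U|\le K$, let $\mathcal G_U$ consist of $U$ and the edges of $\mathcal G$ within distance $\rho$ of $U$. Its components have diameter at most $K(2\rho+2)$, so it is a forest for large $g$.

Delete each edge of $\mathcal G_U$ independently with probability $\epsilon$. Give each remaining component an independent, uniformly random frame colouring. Let $C$ consist of the vertices of $U$ that have the first colour or lie within distance $R$ of a deleted edge. Denote the law of $C$ by $P_U$.

The set $C$ hits every edge of $\mathcal H[U]$: if no deleted edge is near it, its vertices receive all $l$ colours. Also $P_U(v\in C)\le1/l+\epsilon(dl)^{R+1}$.

For $S\subseteq U$, use the same deletions in $\mathcal G_S$ and $\mathcal G_U$. Given the deletions, the two laws of $C\cap S$ agree unless two vertices of $S$ are joined by a surviving path of $\mathcal G_U$ that leaves $\mathcal G_S$. There are at most $K^2$ candidate paths, each longer than $\rho$. So the total variation distance is at most $\eta=K^2(1-\epsilon)^\rho$.

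Let $P^*$ be the uniform distribution on all hitting sets of $\mathcal H$. For $|S|\le K$ put
$$y_S=(1-\epsilon)P_S(C\cap S=\emptyset)+\epsilon P^*(C\cap S=\emptyset).$$
On $U$, give the outcome $U\setminus S$ the value
$$\sum_{S\subseteq T\subseteq U}(-1)^{|T\setminus S|}y_T.\tag{5}$$
By inclusion–exclusion, these values sum to one and are consistent under restriction. If $S$ contains an edge, all terms of (5) vanish. Otherwise (5) is at least
$$\epsilon P^*(C\cap U=U\setminus S)-2^K\eta.$$

Let $B$ be the set of vertices within distance $R$ of $U$. Any hitting set remains one when its part in $B$ is replaced by $B\setminus S$. Hence the last probability is at least $2^{-|B|}$. Since $|B|$ is bounded independently of $\rho$, the value (5) is non-negative for large $\rho$. We obtain a level-$K$ solution, whose marginals are at most $1/l+\delta$ for small $\epsilon$. □

### 5.2 Large Girth and Composite $l$

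**Theorem 4.** *For all $l\ge2$ and $g$, the $l$-uniform hypergraphs of girth greater than $g$ have full gap and are hard.*

*Proof.* For the gap, apply Lemma 6 to $\mathcal H=\mathcal G$ with arbitrary frames.

For hardness we use random sparsification, as in [11]. Take an instance from Theorem 1 with $n$ large, and replace each vertex by $N=n^{3gl}$ copies. Keep each of the $N^l$ copies of each edge independently with probability $N^{1-l+1/(2g)}$. The expected number of cycles of length at most $g$ is at most $gn^{gl}\sqrt N=o(N)$.

Choose an original edge and at least $\delta N$ copies of each of its vertices. These copies span at least $\delta^lN^{1+1/(2g)}$ edges in expectation. There are at most $n^l2^{lN}$ such choices, so by the Chernoff bound, with high probability each spans more than $N$ edges. Delete one edge from every short cycle. With high probability, each choice still spans an edge.

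Hitting sets lift with the same density. If the original independent sets have density at most $\delta$, the new ones have density at most $2\delta$. □

Call a hypergraph *closed* if, whenever two edges meet in exactly one vertex, their union contains a third edge.

**Theorem 5.** *For every $l\ge4$, the closed $l$-uniform hypergraphs have full gap. For composite $l$ they are also hard.*

*Proof for composite $l$.* Write $l=l_1l_2$ with $l_1,l_2\ge2$, and let $\mathcal H_i=(V_i,\mathcal E_i)$ be $l_i$-uniform. Their *composition* has vertex set $V_1\times V_2$. Its edges are the sets
$$\bigcup_{u\in E}\{u\}\times E_u,\qquad E\in\mathcal E_1,\quad E_u\in\mathcal E_2\text{ for each }u\in E.$$
If two such edges meet exactly in $(u,v)$, replace the part $E_u$ of the first by that of the second. This gives a third edge, so the composition is closed.

The product of two hitting sets is a hitting set. Likewise, independent products of the local distributions turn level-$K$ solutions for $\mathcal H_1$ and $\mathcal H_2$ into one for the composition. In both cases the densities multiply.

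Suppose that independent sets in both factors have density at most $\delta$, and let $I$ be independent in the composition. The vertices $u$ for which $I$ contains more than $\delta|V_2|$ points of $\{u\}\times V_2$ form an independent set in $\mathcal H_1$. So $I$ has density at most $2\delta$.

Full gap now follows from Theorem 4. For hardness, apply Theorem 1 with $l_1$ and with $l_2$ to the same instance of an $\mathcal{NP}$-complete problem, and compose the results. □

### 5.3 Odd $l$

Let $l=2h+1\ge3$, and take $\mathcal G$ from Lemma 1. Assign *layers* $\lambda(v)\in\{1,\dots,dl\}$ so that adjacent vertices lie in different layers. Write each edge in increasing order of layers as
$$(s,a_1,b_1,\dots,a_h,b_h).$$
On this edge, let the frames of $s$, $a_i$ and $b_i$ begin with
$$(s,a_1,b_1),\qquad(a_i,b_i,s),\qquad(b_i,s,a_i),$$
respectively, and complete them arbitrarily.

Put $\theta(v)=(c_v(0),c_v(1),c_v(2))$. For nearby vertices, say that $v$ *follows* $u$ if $\theta(u)=(\alpha,\beta,\gamma)$ and $\theta(v)=(\beta,\gamma,\alpha)$ for some colours $\alpha,\beta,\gamma$.

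We construct a digraph by adding long arcs that respect this rotation. Adding such arcs to destroy induced paths is an idea of Kierstead and Trotter [16]. Here we also need certain in-neighbourhoods to be nested.

Define radii $R_i$ and positive integer *ranks* $\kappa(v)$, working from the last layer to the first. Start with $R_{dl}=1$. Given $R_i$, assign ranks in layer $i$ that exceed all ranks in later layers. Vertices of layer $i$ within distance $2R_i$ of each other must get different ranks. Greedy colouring achieves this with ranks at most some $\kappa_i$ depending only on $d,l,i$. Put $R_{i-1}=1+2R_i\kappa_i$.

For $u$ in layer $i$, draw an arc $u\to v$ if
$$\lambda(v)>i,\qquad \operatorname{dist}(u,v)\le R_i-2R_{i+1}\kappa(v),\qquad v\text{ follows }u.\tag{6}$$
The distance bound in (6) is at least one. Hence every edge of $\mathcal G$ has the arcs $s\to a_1$ and $a_i\to b_i$. All arcs have length at most $R_1$.

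**Lemma 7.** *Let $z\ne z'$ have a common out-neighbour. Then $\theta(z)=\theta(z')$ and $\kappa(z)\ne\kappa(z')$. If $\kappa(z')<\kappa(z)$, then every in-neighbour of $z$ is an in-neighbour of $z'$.*

*Proof.* The common out-neighbour follows both vertices, so $\theta(z)=\theta(z')$. We have $\operatorname{dist}(z,z')\le R_{\lambda(z)}+R_{\lambda(z')}$, so the ranks differ.

Suppose $\kappa(z')<\kappa(z)$. Then $\lambda(z')\ge\lambda(z)$. If $p\to z$ and $i=\lambda(p)$, then $\operatorname{dist}(z,z')\le2R_{i+1}$, and
$$\operatorname{dist}(p,z')\le R_i-2R_{i+1}\kappa(z)+2R_{i+1}\le R_i-2R_{i+1}\kappa(z').$$
Thus $p\to z'$. □

**Theorem 6.** *If a linear 3-uniform hypergraph $F$ is not a star forest, then the $F$-free 3-uniform hypergraphs have full gap.*

*Proof.* Take $h=1$, and let the edges of $\mathcal H$ be the vertex sets of the directed paths $p\to z\to x$. They are rainbow, have bounded diameter, and include the edges of $\mathcal G$. By Lemmas 1 and 6, these hypergraphs have full gap.

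Suppose two paths meet exactly in $v$. If $v$ has a predecessor on one path and a successor on the other, these three vertices form a third edge. If $v$ is last on both paths, Lemma 7 gives a third edge in their union. In the only remaining case, $v$ is first on both paths.

In a linear hypergraph, the union of two edges contains no third edge. So in a linear induced subhypergraph of $\mathcal H$, only the first vertex of an edge can have degree greater than one. Such a subhypergraph is a star forest, and hence $\mathcal H$ is $F$-free. □

*Proof of Theorem 5 for odd $l\ge5$.* Now $h\ge2$. By greedy colouring, refine the ranks to positive integers $\sigma(v)\le\sigma_{\max}$ such that

- $\kappa(u)<\kappa(v)$ implies $\sigma(u)<\sigma(v)$, and
- distinct vertices within distance $4R_1$ have different values of $\sigma$.

Here $\sigma_{\max}$ depends only on $d$ and $l$. Put $J=1+8R_1\sigma_{\max}$. The edges of $\mathcal H$ are the $l$-sets $\{s,a_1,b_1,\dots,a_h,b_h\}$ satisfying:

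- (E1) $a_i\to b_i$ for every $i$;
- (E2) $s\to a_i$ or $b_i\to s$ for some $i$;
- (E3) $\operatorname{dist}(a_i,a_j)\le J-4R_1(\sigma(a_i)+\sigma(a_j))$ for all $i\ne j$;
- (E4) the set is rainbow, and the third entry of every $\theta(a_i)$ is the colour of $s$.

These edges have diameter at most $J+4R_1$ and include the edges of $\mathcal G$. Lemmas 1 and 6 give full gap. It remains to prove that $\mathcal H$ is closed.

We use the following *replacement rule*. In an edge, replace $a_i,b_i,s$ by $a^*,b^*,s^*$, some of which may be unchanged. Suppose that

- (E1) and (E2) still hold,
- $\theta(a^*)=\theta(a_i)$, and
- either $a^*=a_i$, or $\sigma(a^*)<\sigma(a_i)$ and $\operatorname{dist}(a^*,a_i)\le4R_1$.

Then the result is an edge. Indeed, (E3) follows from the triangle inequality. The arcs force each new vertex to have the colour of the one it replaces, which gives (E4).

Let $E\cap E'=\{v\}$, and mark the vertices of $E'$ with primes. Up to exchanging $E$ and $E'$, there are three cases.

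*Case 1: $v=s=s'$.* Let $(a_i,b_i)$ and $(a'_j,b'_j)$ witness (E2) in $E$ and $E'$. Both $a_i$ and $a'_j$ follow $v$ and lie within distance $2R_1$ of it. By symmetry assume $\sigma(a'_j)<\sigma(a_i)$. In $E$, replace $(a_i,b_i)$ by $(a'_j,b'_j)$.

*Case 2: $v=a_i$.* If some $z\in E'$ has $z\to v$, replace $s$ by $z$ in $E$. If $E'$ contains a path $v\to x\to y$, replace $(b_i,s)$ by $(x,y)$ in $E$. If neither applies, then $v=a'_j$ for some $j$, and there is no arc $b'_j\to s'$. Replace $b'_j$ by $b_i$ in $E'$. This does not affect the arc witnessing (E2).

*Case 3: $v=b_i$.* If some $x\in E'$ has $v\to x$, replace $s$ by $x$ in $E$. Otherwise there is $j$ such that either $v=b'_j$, or $v=s'$ and $b'_j\to v$. Put $z=a'_j$ in the first situation and $z=b'_j$ in the second. Then $a_i$ and $z$ are distinct in-neighbours of $v$.

If $\kappa(z)<\kappa(a_i)$, replace $a_i$ by $z$ in $E$. Otherwise replace $z$ by $a_i$ in $E'$. By Lemma 7, the new vertex has smaller rank than the old one, has the same $\theta$, and inherits its in-neighbours. It also has an arc to $v$. So the replacement rule applies.

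In each case we obtain an edge inside $E\cup E'$ by changing one or two vertices of $E$ or of $E'$. As $l\ge5$, it differs from both. Hence $\mathcal H$ is closed. □

### 5.4 The Classification

**Theorem 7.** *Let $l\ge3$, and let $F$ be an $l$-uniform hypergraph. The Sherali–Adams hierarchy breaks the barrier on the $F$-free $l$-uniform hypergraphs if and only if $F$ is a matching, or $l=3$ and $F$ is a star forest.*

*In these cases there is a randomised polynomial-time $(l-\epsilon)$-approximation for some $\epsilon>0$. In the other cases the class has full gap, and it is hard if $l$ is composite or $F$ contains a cycle.*

*Proof.* The positive cases are Theorem 2(b) and (c). If $F$ contains a cycle, apply Theorem 4. Otherwise $F$ is linear, and for $l=3$ we apply Theorem 6.

For $l\ge4$, a linear $F$ that is not a matching has two edges meeting in exactly one vertex, with no third edge in their union. Every closed hypergraph is therefore $F$-free, and Theorem 5 applies. □

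**Corollary 1.** *Let $l\ge3$, and exclude finitely many $l$-uniform hypergraphs as subhypergraphs, induced or not. If one of them is a forest, then both the hierarchy and HS break the barrier. Otherwise the class has full gap and is hard. The uncrowded hypergraphs, and those of VC-dimension at most two, also have full gap and are hard.*

*Proof.* Combine Theorem 2(a) with Theorem 4. □

## 6 Further Work

For prime $l$, the classification for arbitrary polynomial-time algorithms remains open. The constructions of Section 5.3 give integrality gaps, but we have not turned them into reductions, and semidefinite programming might do better on these classes. Two natural test cases are the path of three edges, consecutive ones sharing a single vertex, for $l=3$, and the star $S_2$ for $l=5$.

It would also be useful to classify finite families of excluded induced subhypergraphs, and to determine the best saving for $S_k$-free 3-uniform hypergraphs as a function of $k$.

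## References

1. Bar-Yehuda, R., Even, S.: A local-ratio theorem for approximating the weighted vertex cover problem. Annals of Discrete Math. 25, 27–46 (1985)
2. Bierbaumer, M., Bucić, M.: Polylogarithmic bound for the Gyárfás–Sumner conjecture. arXiv:2611.06699 (2026)
3. Broder, A.Z.: On the resemblance and containment of documents. In: Compression and Complexity of Sequences, pp. 21–29 (1997)
4. Brüstle, N., Elbaz, T., Hatami, H., Kocer, O., Ma, B.: Approximation algorithms for hitting subgraphs. arXiv:2011.14450 (2020)
5. Cardinal, J., Karpinski, M., Schmied, R., Viehmann, C.: Approximating vertex cover in dense hypergraphs. arXiv:1012.2573 (2010)
6. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. In: Proc. STOC, pp. 283–292 (2009)
7. El Ouali, M., Fohlin, H., Srivastav, A.: A randomised approximation algorithm for the hitting set problem. In: WALCOM 2013. LNCS, vol. 7748, pp. 101–113 (2013)
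8. Erdős, P., Hajnal, A.: On chromatic number of graphs and set-systems. Acta Math. Acad. Sci. Hungar. 17, 61–99 (1966)
9. Fernandez de la Vega, W., Kenyon-Mathieu, C.: Linear programming relaxations of maxcut. In: Proc. SODA, pp. 53–61 (2007)
10. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. 25, 569–590 (2001)
11. Guruswami, V., Sandeep, S.: Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv:2008.07344 (2020)
12. Halperin, E.: Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. In: Proc. SODA, pp. 329–337 (2000)
13. Hochbaum, D.S.: Efficient bounds for the stable set, vertex cover and set packing problems. Discrete Appl. Math. 6, 243–254 (1983)
14. Karthik C. S., Minzer, D.: Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775 (2026)
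15. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\epsilon$. J. Comput. Syst. Sci. 74(3), 335–349 (2008)
16. Kierstead, H.A., Trotter, W.T.: Colorful induced subgraphs. Discrete Math. 101, 165–169 (1992)
17. Krivelevich, M.: Approximate set covering in uniform hypergraphs. J. Algorithms 25(1), 118–143 (1997)
18. Loh, P.-S.: A note on embedding hypertrees. Electron. J. Combin. 16, N18 (2009)
19. Nguyen, T., Scott, A., Seymour, P.: Trees and near-linear stable sets. arXiv:2409.09397 (2024)
20. Okun, M.: On approximation of the vertex cover problem in hypergraphs. Discrete Optimization 2(1), 101–111 (2005)
21. Raghavendra, P., Steurer, D.: Integrality gaps for strong SDP relaxations of Unique Games. In: Proc. FOCS, pp. 575–585 (2009)
22. Scott, A., Seymour, P.: A survey of $\chi$-boundedness. J. Graph Theory 95, 473–504 (2020)
23. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3(3), 411–430 (1990)
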